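# Almost Every Boolean Perceptron is Gaussian, and the Precision Required to Estimate It

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are two natural ways to pick a linear threshold function of $n$ boolean variables at random. One may choose uniformly from the finite set of all such functions, or one may draw independent Gaussian weights. We show that the two choices can be coupled so that, with probability tending to 1, the functions disagree on at most $n^6$ of the $2^n$ inputs.

The main step is a universality theorem for the hyperplane through $n$ random vertices of the hypercube. Its entire unit normal can be coupled to within $n^52^{-n}$ of a uniformly random unit vector. This distance is optimal up to a polynomial factor.

As a consequence, two questions of Goldberg have affirmative answers for almost every perceptron $F$. Any boolean function that disagrees with $F$ on a fraction $\epsilon$ of inputs has Chow parameters at distance $\Omega(\epsilon^2)$ from those of $F$. If that function is also a perceptron and $\epsilon\ge n^72^{-n}$, the distance is $\Omega(\epsilon)$. Both exponents are sharp. In the latter range of $\epsilon$, almost every perceptron can be learned from $O(n^2/\epsilon^2)$ examples that each reveal a single attribute.

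**Key words.** Threshold functions, Chow parameters, random hyperplanes, random sign matrices

**AMS Subject classification.** 68Q32, 60B20, 52C35, 06E30

## 1 Introduction

A *boolean perceptron* is a function on $\{-1,1\}^n$ of the form $\operatorname{sign}(w_0+w_1x_1+\dots+w_nx_n)$. Its *Chow parameters* are its correlations with $1,x_1,\dots,x_n$. They carry the same information as the number and the average of its satisfying assignments, and Chow [4] proved that no other boolean function shares them.

Goldberg [7] asked how accurately these parameters must be known in order to determine a perceptron up to error $\epsilon$. He obtained a quasi-polynomial bound by studying hyperplanes that are spanned by vertices of the hypercube, together with the vertices that they narrowly miss. He suspected that a polynomial bound holds. He also asked whether a better bound is available when the competing function is itself a perceptron.

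In the worst case there is no polynomial bound against all competitors [6], because of a specially constructed perceptron of Håstad [10]. This leaves open what happens for the great majority of perceptrons. To answer that, one needs to know what a typical perceptron looks like. The difficulty is that perceptrons correspond to cones of very unequal volume in the space of weights, so counting perceptrons is a different matter from measuring weight vectors.

In this paper we show that the difference is confined to polynomially many inputs. Our main results are the following.

* The unit normal of the hyperplane through $n$ random vertices can be coupled with a uniformly random unit vector so that they are within $n^52^{-n}$ of each other with probability $1-O(n^{-1/4})$ (Theorem 1).
* A uniformly random perceptron can be coupled with one having independent standard normal weights so that they disagree on at most $n^6$ inputs with probability $1-o(1)$ (Theorem 2).

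Thus any property that is insensitive to changing $n^6$ values can be established for almost all perceptrons by a calculation with Gaussian weights. We carry out such a calculation for the two questions above (Theorem 3), and deduce a polynomial bound on sample size (Theorem 4).

### 1.1 Background and Previous Results

Estimating Chow parameters is equivalent to learning under the uniform distribution in the 1-RFA ("restricted focus of attention") model of Ben-David and Dichterman [1]. Birkendorf et al. [2] showed that polynomial precision suffices for perceptrons with polynomially bounded integer weights. These form a vanishing fraction of all perceptrons. After [7], O'Donnell and Servedio [17] found a bound for general perceptrons that is independent of $n$. De, Diakonikolas, Feldman and Servedio [6] improved it to $\epsilon^{O(\log^2(1/\epsilon))}$.

Let $T_n$ be the number of perceptrons. Schläfli's bound (see [5]) gives
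$$T_n\le 2\sum_{i=0}^{n}\binom{2^n-1}{i}=(2+o(1))\binom{2^n}{n}.\tag{1}$$
Zuev [24] used a theorem of Odlyzko [16] to show that $\log_2T_n\sim n^2$, and Kahn, Komlós and Szemerédi [14] sharpened the estimate. An asymptotic formula was announced by Irmatov [13], and the asymptotics of $T_n$ have recently been determined by Xie [23]. We need the fact that (1) is asymptotically attained, in the form of a correspondence between perceptrons and spanned hyperplanes. We include a short derivation, but the count itself is not new.

The normal of a random hyperplane is a central object in the theory of random matrices. Rudelson and Vershynin [19] and Tikhomirov [22] showed that it has little arithmetic structure, in the sense of upper bounds on small-ball probabilities. Recent work in that line includes the sharp singularity probability of Hu, Song and Wu [12], and the results of He and Cheng [11] and Gong [8] on the Spielman–Teng conjecture.

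The work closest to Theorem 1 is that of Nguyen and Vu [15]. They showed that the normal resembles a uniform unit vector in several respects, including its largest coordinate, its inner product with a fixed vector, and the joint law of $n^c$ of its coordinates. Theorem 1 treats all the coordinates jointly, each to $n-O(\log n)$ binary places.

Our proof does not use Littlewood–Offord theory to describe the normal. We add a Gaussian column to the matrix of vertices, which makes its kernel two-dimensional. The Jacobian in the density of the kernel is then the *square* of a determinant, as in the Blaschke–Petkantschin formula [20], and it can be averaged exactly by the Cauchy–Binet identity. The resulting expression is estimated by a second-moment calculation of the kind used for random number partitioning [3]. Since a density has total mass at most 1, a lower bound at typical points is all that is needed.

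### 1.2 Notation and Terminology

Let $V=\{1\}\times\{-1,1\}^n\subset\mathbb R^{n+1}$, with coordinates numbered $0,\dots,n$, and let $N=2^n$. A *vertex* is a member of $V$. Spans and independence are meant in the linear sense in $\mathbb R^{n+1}$.

Boolean functions map $V$ to $\{-1,1\}$. We extend them to $\{-1,1\}^{n+1}$ by $G(-\mathbf x)=-G(\mathbf x)$. Probabilities and expectations over $\mathbf x$ refer to the uniform distribution on this larger cube. Put
$$\chi(G)=\mathbb E[G(\mathbf x)\mathbf x],\qquad \operatorname{dist}(F,G)=\Pr(F(\mathbf x)\ne G(\mathbf x)).$$
The extension changes neither quantity, and $\chi(G)$ is the vector of Chow parameters.

If $\mathbf w$ is orthogonal to no vertex, $F_{\mathbf w}$ denotes the perceptron $\operatorname{sign}(\mathbf w\cdot\mathbf x)$. Drawing Gaussian weights is the same as drawing $\mathbf w$ uniformly from the unit sphere. "Almost every perceptron" means all but $o(T_n)$ of them.

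We also use the following conventions.

1. $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.
2. For a set $T$ of indices, $x_T=\prod_{j\in T}x_j$.
3. $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is sufficiently large.
4. Three parameters are fixed throughout:
$$\sigma=n^{7/2}2^{-n},\qquad r=n^{-2/5},\qquad t_0=n^62^{-n}.$$

## 2 Geometric Results

The section is organised as follows.

1. Lemma 1 gives an exact formula for the density of the kernel of a slightly perturbed $n\times(n+2)$ random matrix.
2. Lemma 2 bounds the high frequencies in that formula. Lemma 3 evaluates the low frequencies, and concludes that the kernel is nearly uniform.
3. Theorem 1 deduces the coupling for the hyperplane through $n$ random vertices.
4. Lemma 4 shows that this hyperplane contains few other vertices. Theorem 2 uses it to pass from hyperplanes to perceptrons.

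Let $\mathbf X=(X_0,\mathbf y,X_{n+1})\in\mathbb R^{n+2}$ have independent coordinates, as follows. The vector $\mathbf y$ is uniform on $\{-1,1\}^n$. The coordinate $X_0$ is a random sign plus $\sigma$ times an independent standard normal variable. The coordinate $X_{n+1}$ is standard normal. The characteristic function of $\mathbf X$ is
$$\Phi(\boldsymbol\theta)=e^{-\sigma^2\theta_0^2/2-\theta_{n+1}^2/2}\prod_{j=0}^n\cos\theta_j .$$

Let $B$ be the matrix whose $n$ rows are independent copies of $\mathbf X$. Write $B=[\,\mathbf b\mid M\mid\mathbf c\,]$, where $M$ is an $n\times n$ sign matrix. When $M$ is invertible, $\ker B$ is a *plane*, by which we mean a 2-dimensional linear subspace of $\mathbb R^{n+2}$.

For a plane $\Pi$, let $P$ be the orthogonal projection onto $\Pi^\perp$. Define the real symmetric matrix
$$\Sigma(\Pi)=\frac1{2\pi}\int_\Pi\mathbb E\big[\mathbf X\mathbf X^Te^{i\boldsymbol\theta\cdot\mathbf X}\big]\,d\boldsymbol\theta=-\frac1{2\pi}\int_\Pi\nabla^2\Phi(\boldsymbol\theta)\,d\boldsymbol\theta,\tag{2}$$
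where $d\boldsymbol\theta$ is area on $\Pi$. Let $L(\Pi)$ be the determinant of $P\Sigma(\Pi)P$, regarded as an operator on the $n$-dimensional space $\Pi^\perp$.

**Lemma 1** *We have $L\ge0$ almost everywhere, and for every measurable set $\mathcal A$ of planes,*
$$\Pr(M\text{ is invertible and }\ker B\in\mathcal A)=\int_{\mathcal A}L(\Pi)\,d\Pi,$$
*where $d\Pi$ is the rotation-invariant probability measure.*

**Proof.** Almost every plane can be written uniquely as
$$\Pi=\{(\alpha,\ \alpha\mathbf p+\beta\mathbf q,\ \beta):\alpha,\beta\in\mathbb R\},\qquad \mathbf p,\mathbf q\in\mathbb R^n.$$
If $M$ is invertible, $\ker B$ has this form with $\mathbf p=-M^{-1}\mathbf b$ and $\mathbf q=-M^{-1}\mathbf c$.

Let $f$ be the joint density of $(X_0,X_{n+1})$. Given an invertible $M$ with rows $\mathbf y_1,\dots,\mathbf y_n$, the pair $(\mathbf p,\mathbf q)$ has density
$$\det(M)^2\prod_{i=1}^nf(-\mathbf p\cdot\mathbf y_i,-\mathbf q\cdot\mathbf y_i).$$
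This expression vanishes for singular $M$, so we may average it over all $M$. Expand both copies of the determinant and use the independence of the rows. The average is $n!\det K$, where $K$ is the positive semidefinite matrix
$$K=\mathbb E\big[\mathbf y\mathbf y^Tf(-\mathbf p\cdot\mathbf y,-\mathbf q\cdot\mathbf y)\big].$$

The same calculation applies when $\mathbf X$ is replaced by a standard normal vector. It gives $n!\det K'$ for a positive definite matrix $K'$, and in that case the kernel has law $d\Pi$. So the density we want is $\det K/\det K'$.

The map $R\mathbf y=(-\mathbf p\cdot\mathbf y,\ \mathbf y,\ -\mathbf q\cdot\mathbf y)$ is a bijection from $\mathbb R^n$ to $\Pi^\perp$. For each fixed $\mathbf y$, apply Fourier inversion in the variables $X_0,X_{n+1}$. Averaging over $\mathbf y$ gives
$$RKR^T=\frac1{(2\pi)^2}\iint\mathbb E\big[\mathbf X\mathbf X^Te^{i\alpha(X_0+\mathbf p\cdot\mathbf y)+i\beta(X_{n+1}+\mathbf q\cdot\mathbf y)}\big]\,d\alpha\,d\beta=c_\Pi\Sigma(\Pi),$$
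where $c_\Pi>0$ depends only on $\Pi$. In the same way,
$$RK'R^T=\frac{c_\Pi}{2\pi}\int_\Pi(I-\boldsymbol\theta\boldsymbol\theta^T)e^{-\|\boldsymbol\theta\|^2/2}\,d\boldsymbol\theta=c_\Pi P.$$
Taking determinants on $\Pi^\perp$ gives $\det K/\det K'=L(\Pi)$. $\square$

**Lemma 2** *Let $k\in\{1,2\}$ and $m\in\{n,n+1\}$. Let $\mathbf z_1,\dots,\mathbf z_m$ be independent standard normal vectors in $\mathbb R^k$, let $x_1,\dots,x_m$ be independent random signs, and let $T\subseteq\{1,\dots,m\}$. Suppose that $h:\mathbb R^k\to\mathbb C$ is bounded and integrable, and vanishes when $\|\mathbf s\|\le r$. Then*
$$\mathbb E_{\mathbf z}\left|\int h(\mathbf s)\,\mathbb E_x\Big[x_T\,e^{i\sum_jx_j\mathbf z_j\cdot\mathbf s}\Big]d\mathbf s\right|^2\le C2^{-n}n^{-k/2}\|h\|_2^2+Ce^{-n^{1/6}}\|h\|_\infty^2 .$$

**Proof.** The inner expectation is $\prod_{j\in T}i\sin(\mathbf z_j\cdot\mathbf s)\prod_{j\notin T}\cos(\mathbf z_j\cdot\mathbf s)$. For two frequencies $\mathbf s,\mathbf s'$ put
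$$a=e^{-\|\mathbf s-\mathbf s'\|^2/2},\qquad b=e^{-\|\mathbf s+\mathbf s'\|^2/2}.$$
The expected product of the two cosines is $(a+b)/2$, and that of the two sines is $(a-b)/2$. Hence the left-hand side is at most
$$\iint|h(\mathbf s)||h(\mathbf s')|\Big(\frac{a+b}2\Big)^m d\mathbf s\,d\mathbf s'.$$

Where $b\le a/m$ or $a\le b/m$, the power is at most $e2^{-m}(a^m+b^m)$. By Cauchy–Schwarz this region contributes at most $2e2^{-m}(2\pi/m)^{k/2}\|h\|_2^2$.

In the remaining region we have $e^{2|\mathbf s\cdot\mathbf s'|}\le m$. Put $q=(\|\mathbf s\|^2+\|\mathbf s'\|^2)/2$. Then $q\ge|\mathbf s\cdot\mathbf s'|$, and $q\ge r^2$ wherever the integrand is nonzero. The quantity $(a+b)/2=e^{-q}\cosh(\mathbf s\cdot\mathbf s')$ therefore satisfies two bounds:
$$\frac{a+b}2\le\sqrt m\,e^{-q},\qquad \frac{a+b}2\le\frac{1+e^{-2q}}2\le e^{-r^2/2}.$$
Use the first for one factor and the second for the other $m-1$ factors. This region contributes at most $C\sqrt m\,e^{-(m-1)r^2/2}\|h\|_\infty^2$, which suffices since $nr^2=n^{1/5}$. $\square$

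**Lemma 3** $\displaystyle\int\max(1-L(\Pi),0)\,d\Pi=O(n^{-1/4}).$

**Proof.** Write $L=\det(I+H)$, where $H=P\Sigma P-P$ acts on $\Pi^\perp$. If $\|H\|_{\rm F}\le\frac12$, then $\ln L\ge\operatorname{tr}H-\|H\|_{\rm F}^2$. Since $L\ge0$, in all cases
$$1-L\le|\operatorname{tr}H|+2\|H\|_{\rm F}.\tag{3}$$

We generate a uniform plane $\Pi$ as the column space of an $(n+2)\times2$ standard normal matrix $Z$, with rows $\mathbf z_0,\dots,\mathbf z_{n+1}$. Note that $\mathbb E\|\mathbf z_j\|^4=8$. By Chebyshev's inequality and the Gaussian tail bound, the event $\mathcal G$ that
$$\max_j\|\mathbf z_j\|\le\ln n,\qquad\|Z^TZ-nI\|\le n^{2/3},\qquad\Big|\sum_{j=0}^n\|\mathbf z_j\|^4-8n\Big|\le n^{2/3}$$
has probability $1-O(n^{-1/3})$. So it is enough to bound the expectation of the right-hand side of (3) on $\mathcal G$.

Write the points of $\Pi$ as $\boldsymbol\theta=Z\mathbf s$. Split the integral (2) as $\Sigma=\Sigma_1+\Sigma_2$, according as $\|\mathbf s\|\le r$ or $\|\mathbf s\|>r$. Put $H_1=P\Sigma_1P-P$ and $H_2=P\Sigma_2P$.

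*Low frequencies.* Assume $\mathcal G$. The matrix $U=Z(Z^TZ)^{-1/2}$ has orthonormal columns. Its rows $\mathbf a_j$ satisfy $\|\mathbf a_j\|^2=(1+O(n^{-1/3}))\|\mathbf z_j\|^2/n$. Hence
$$\sum_{j=0}^{n+1}\|\mathbf a_j\|^2=2,\qquad\max_j\|\mathbf a_j\|^2\le\frac{2\ln^2n}n,\qquad\sum_{j=0}^n\|\mathbf a_j\|^4=\frac8n+O(n^{-4/3}).\tag{4}$$

Use orthonormal coordinates $\boldsymbol\theta=U\boldsymbol\xi$, so that $\theta_j=\mathbf a_j\cdot\boldsymbol\xi$. The region $\|\mathbf s\|\le r$ becomes an ellipse $\Omega$ lying between the discs of radii $\frac12n^{1/10}$ and $2n^{1/10}$. On $\Omega$ we have
$$|\theta_j|\le r\ln n,\qquad \sum_{j\le n}\theta_j^4\le \frac{C\|\boldsymbol\xi\|^4}n=O(n^{-3/5}),\qquad\sum_{j\le n}\theta_j^6\le \frac{\|\boldsymbol\xi\|^6}{n^{3/2}}.$$
Since $\ln\cos\theta=-\theta^2/2-\theta^4/12+O(\theta^6)$, it follows that on $\Omega$,
$$\Phi=e^{-\|\boldsymbol\xi\|^2/2}\Big(1-\frac1{12}\sum_{j\le n}\theta_j^4+O\big((1+\|\boldsymbol\xi\|^8)n^{-3/2}\big)\Big).\tag{5}$$
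Integrating, and using (4),
$$\kappa:=\frac1{2\pi}\int_\Omega\Phi\,d\boldsymbol\xi=1-\frac14\sum_{j\le n}\|\mathbf a_j\|^4+O(n^{-3/2})=1-\frac2n+O(n^{-4/3}).\tag{6}$$

Next, on $\Omega$ we have
$$-\nabla^2\Phi=\Phi\,(I+\Lambda-\boldsymbol\tau\boldsymbol\tau^T),\qquad\boldsymbol\tau=-\nabla\ln\Phi,$$
where $\Lambda$ is diagonal with entries $\tan^2\theta_0+\sigma^2,\ \tan^2\theta_1,\dots,\tan^2\theta_n,\ 0$. Integrating the three terms gives $\Sigma_1=\kappa I+\Delta-\Gamma$, with $\Delta$ diagonal and $\Gamma$ positive semidefinite.

By (5), $\Delta_{jj}=(1+O(n^{-1/2}))\|\mathbf a_j\|^2+O(\sigma^2)$ for $j\le n$, and the last diagonal entry is 0. Since $P_{jj}=1-\|\mathbf a_j\|^2$, the estimates (4) give
$$\operatorname{tr}(P\Delta P)=2+O(n^{-1/2}),\qquad\|\Delta\|_{\rm F}=O(n^{-1/2}).\tag{7}$$

For $\Gamma$, note that $P\boldsymbol\theta=0$. Hence on $\Omega$,
$$\|P\boldsymbol\tau\|^2\le\|\boldsymbol\tau-\boldsymbol\theta\|^2\le C\Big(\sum_{j\le n}\theta_j^6+\sigma^4\Big).$$
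It follows that $\|P\Gamma P\|_{\rm F}\le\operatorname{tr}(P\Gamma P)=O(n^{-3/2})$.

Now $H_1=(\kappa-1)P+P\Delta P-P\Gamma P$ and $\operatorname{tr}P=n$. In the trace, the term $-2$ from (6) cancels the term $+2$ from (7). Thus on $\mathcal G$,
$$|\operatorname{tr}H_1|=O(n^{-1/3}),\qquad\|H_1\|_{\rm F}=O(n^{-1/2}).\tag{8}$$

*High frequencies.* We have $\Sigma_2=\frac{J}{2\pi}Y$, where
$$J=\sqrt{\det Z^TZ},\qquad Y=\int_{\|\mathbf s\|>r}\mathbb E\big[\mathbf X\mathbf X^Te^{i(Z\mathbf s)\cdot\mathbf X}\big]\,d\mathbf s .$$
We estimate $Y$ without assuming $\mathcal G$. Condition on $\mathbf z_0$ and $\mathbf z_{n+1}$, and put $D=|\det(\mathbf z_0,\mathbf z_{n+1})|$.

The coordinates of $\mathbf X$ are independent, so each entry of $Y$ has the form treated in Lemma 2, with $k=2$ and $m=n$. For $\|\mathbf s\|>r$, the function $h$ is the factor contributed by $X_0$ and $X_{n+1}$. Up to a constant of modulus 1, it is a derivative of order at most 2 of $\cos\theta_0\,e^{-\sigma^2\theta_0^2/2-\theta_{n+1}^2/2}$. Therefore
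$$|h(\mathbf s)|\le C\exp\Big(-\tfrac14\sigma^2(\mathbf z_0\cdot\mathbf s)^2-\tfrac14(\mathbf z_{n+1}\cdot\mathbf s)^2\Big),\qquad\|h\|_2^2\le\frac C{\sigma D}.$$
By Lemma 2 and the choice of $\sigma$, each entry of $Y$ has conditional root mean square at most $Cn^{-9/4}(1+D^{-1/2})$.

The variable $D$ is the product of $\|\mathbf z_0\|$ and the absolute value of an independent standard normal variable, so $\mathbb ED^{-1/2}$ is finite. Hence
$$\mathbb E\big(|\operatorname{tr}Y|+\|Y\|_{\rm F}\big)=O(n^{-5/4}).$$
Since $I-P$ is a projection of rank 2, we have $|\operatorname{tr}(PYP)|\le|\operatorname{tr}Y|+\sqrt2\|Y\|_{\rm F}$. Also $J\le2n$ on $\mathcal G$. So
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(|\operatorname{tr}H_2|+\|H_2\|_{\rm F})\big]=O(n^{-1/4}).$$
Together with (3) and (8), this proves the lemma. $\square$

**Theorem 1** *Let $\mathbf x_1,\dots,\mathbf x_n$ be independent uniformly random vertices, and let $\mathbf v$ be a unit vector orthogonal to all of them, multiplied by an independent random sign. There is a coupling of $\mathbf v$ with a uniformly random unit vector $\mathbf w\in\mathbb R^{n+1}$ such that*
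$$\Pr\big(\|\mathbf v-\mathbf w\|>n^52^{-n}\big)=O(n^{-1/4}).$$

**Proof.** Multiplying each $\mathbf x_i$ by a random sign does not change their span. So we may take them to be the rows of $[\,\mathbf b_0\mid M\,]$, where $\mathbf b=\mathbf b_0+\sigma\mathbf g$, the vector $\mathbf b_0$ consists of random signs, and $\mathbf g$ is standard normal.

When $M$ is invertible, $\mathbf v$ is a multiple of $(1,-M^{-1}\mathbf b_0)$. Let $\mathbf v'$ be the unit multiple of $(1,-M^{-1}\mathbf b)$ whose first coordinate has the same sign as that of $\mathbf v$. Define $\mathbf v'$ arbitrarily when $M$ is singular.

The vector $\mathbf v'$ spans the intersection of $\ker B$ with the hyperplane on which the last coordinate vanishes. For a uniform plane, this intersection is a uniform line in $\mathbb R^{n+1}$. By Lemmas 1 and 3, the law of $\mathbf v'$ is therefore within $O(n^{-1/4})$ of uniform in total variation. So we can arrange that $\mathbf w=\mathbf v'$ with probability $1-O(n^{-1/4})$.

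Rudelson and Vershynin [19] proved that the least singular value of $M$ is at most $\eta n^{-1/2}$ with probability at most $C\eta+e^{-cn}$, for every $\eta\ge0$. Hence, with probability $1-O(n^{-1/4})$, we have $\|M^{-1}\|\le n^{3/4}$ and $\|\mathbf g\|\le2\sqrt n$. Normalising does not increase the distance between vectors of length at least 1. Therefore
$$\|\mathbf v-\mathbf v'\|\le\sigma\|M^{-1}\mathbf g\|\le2n^{19/4}2^{-n}\le n^52^{-n}.\qquad\square$$

**Observation 1** *Theorem 1 is false if $n^5$ is replaced by $n/3$.*

**Proof.** At most $2\binom Nn$ unit vectors are normals of hyperplanes spanned by vertices. A ball of radius $\rho\le1$ about one of them covers at most a fraction $\rho^n$ of the sphere. For $\rho=n/(3N)$, the balls together cover at most a fraction $2(e/3)^n=o(1)$. $\square$

To pass from hyperplanes to perceptrons we use three known results.

* **(A)** (Kahn, Komlós and Szemerédi [14], extending [16].) With probability $1-O(e^{-cn})$, $n+1$ random vertices are linearly independent. There is also a constant $C_0$ such that, for $k\le n-C_0$, the span of $k$ random vertices contains a further vertex with probability $O(n^3(3/4)^n)$.
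* **(B)** (Szemerédi and Trotter [21].) Given at most $N$ points in the real plane and $j\ge2$, the number of lines containing at least $j$ of them is $O(N^2/j^3+N/j)$. By generic projection, the same holds in a real projective space of any dimension.
* **(C)** (Greene and Zaslavsky [9], with the broken-circuit theorem [18].) Let $Y$ be a finite, linearly ordered set of pairwise non-parallel vectors spanning $\mathbb R^n$, and let $\ell$ be a generic linear function. Consider the regions cut out by the hyperplanes $\mathbf y^\perp$, $\mathbf y\in Y$. The number of regions on whose closure $\ell$ is minimised only at the origin equals the number of *unbroken* bases. Here a basis $S\subseteq Y$ is unbroken if no $\mathbf y\in Y\setminus S$ is the first element of the minimal dependent subset of $S\cup\{\mathbf y\}$.

**Lemma 4** *Let $\mathbf x_1,\dots,\mathbf x_n$ be independent uniformly random vertices. The number of other vertices in their span is bounded in probability as $n\to\infty$. For each fixed $j$, with probability $1-o(1)$ none of those vertices lies in the span of $j$ of the $\mathbf x_i$.*

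**Proof.** The second statement follows from (A) by a union bound over at most $n^j$ subsets.

For the first, let $W_k$ be the span of $\mathbf x_1,\dots,\mathbf x_k$, and let $e_k=|V\cap W_k|-k$. By (A) and Markov's inequality, with probability $1-o(1)$ the $\mathbf x_i$ are linearly independent, $|V\cap W_n|\le N/n$, and $e_{n-C_0}=0$. Since $C_0$ is constant, it suffices to show that if $e_k$ is bounded in probability then so is $e_{k+1}$, for $k<n$.

Each vertex outside $W_{k-1}$ determines a point of the projective space of $\mathbb R^{n+1}/W_{k-1}$. Let the *weight* of a point be the number of vertices that determine it. Except with probability $o(1)$, the following statements hold:

1. $\mathbf x_k$ and $\mathbf x_{k+1}$ determine distinct points, which span a line $\lambda$.
2. The point of $\mathbf x_k$ has weight at most $e_k+1$.
3. $e_{k+1}$ is at most $e_k$ plus the total weight of $\lambda$.

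Fix integers $a,b\ge2$. Call a point of positive weight *heavy* if its weight exceeds $a$, and *light* otherwise. Let $p$ be the probability that $\mathbf x_k$ determines a heavy point. Then $p\le\Pr(e_k\ge a)+o(1)$, and both of our points are light except with probability $2p+o(1)$.

Consider a line on which the heavy points carry at least half of the weight. At least as many ordered pairs of vertices of type (heavy, light) span this line as do pairs of type (light, light). So the probability that both points are light and $\lambda$ is such a line is at most $p$.

Next apply (B) to the light points, summing over dyadic $j$. At most $O(N^2/b+N^2/n)$ pairs of distinct light points span a line having between $b$ and $N/n$ light points. Given $W_{k-1}$, each such pair occurs with probability at most $a^2/N^2$.

In the remaining case, $\lambda$ has fewer than $b$ light points and they carry more than half of its weight. Its weight is then at most $2ab$. Thus
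$$\Pr(e_{k+1}>e_k+2ab)\le3\Pr(e_k\ge a)+Ca^2/b+o(1).$$
Choosing first $a$ and then $b$ large makes the right-hand side as small as we wish. $\square$

**Theorem 2** *There is a coupling of a uniformly random perceptron $F$ with a uniformly random unit vector $\mathbf w$ such that, with probability $1-o(1)$:*

1. *some unit vector $\mathbf v$ with $\|\mathbf v-\mathbf w\|\le n^52^{-n}$ satisfies $F(\mathbf x)\,\mathbf v\cdot\mathbf x\ge0$ for all $\mathbf x$;*
2. *$F$ and $F_{\mathbf w}$ disagree on at most $n^6$ vertices.*

**Proof.** Call $(S,\mathbf v)$ a *frame* if $S$ is a set of $n$ linearly independent vertices and $\mathbf v$ is a unit vector orthogonal to $S$. By (A) there are $(2-o(1))\binom Nn$ frames. Conditioned on linear independence, the experiment of Theorem 1 produces a uniformly random frame. We will match almost all frames with distinct perceptrons.

Perceptrons correspond to the open cones cut out by the hyperplanes $\mathbf x^\perp$, $\mathbf x\in V$. Fix a vertex $\mathbf x^*$. Each cone meets exactly one of the two affine hyperplanes $\{\mathbf u:\mathbf u\cdot\mathbf x^*=\pm1\}$, in a convex polyhedron. Fix also a generic linear function $\ell$.

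Let $\mathbf v$ occur in some frame and satisfy $\mathbf v\cdot\mathbf x^*\ne0$. Say that a perceptron *belongs to* $\mathbf v$ if $\mathbf v/|\mathbf v\cdot\mathbf x^*|$ is the unique minimiser of $\ell$ on the closure of its polyhedron. A perceptron $F$ belongs to at most one $\mathbf v$, and in that case $F(\mathbf x)\,\mathbf v\cdot\mathbf x\ge0$ for all $\mathbf x$.

Near the point $\mathbf v/|\mathbf v\cdot\mathbf x^*|$, the polyhedra are cut out by the vertices in $V\cap\mathbf v^\perp$. By convexity and (C), the number of perceptrons belonging to $\mathbf v$ equals the number of unbroken bases of $V\cap\mathbf v^\perp$, for any ordering of $V$. We match these perceptrons with the corresponding frames.

Now order $V$ at random. Suppose that the span of $S$ contains $e$ other vertices, none of which is in the span of $j$ members of $S$. Each of them comes first in its minimal dependent set with probability less than $1/j$. So $S$ is unbroken with probability at least $1-e/j$. By Lemma 4, there is therefore an ordering under which a fraction $1-o(1)$ of frames are unbroken.

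By the symmetry of the hypercube and (A), only a fraction $o(1)$ of frames have $\mathbf v\cdot\mathbf x^*=0$. Hence $(2-o(1))\binom Nn$ frames are matched with distinct perceptrons. By (1), almost every perceptron is matched. Combining the matching with Theorem 1 gives the first assertion.

When the first assertion holds, $F$ and $F_{\mathbf w}$ agree at every vertex with $|\mathbf w\cdot\mathbf x|>\sqrt{n+1}\,n^52^{-n}$. For fixed $\mathbf x$, the variable $\mathbf w\cdot\mathbf x$ has density at most $C$. So the expected number of remaining vertices is $O(n^{11/2})$, and Markov's inequality gives the second assertion. $\square$

## 3 Learning-theoretic Consequences

We first describe the inputs that lie near a hyperplane with Gaussian weights. Theorem 2 then transfers the conclusions to almost every perceptron. The quadratic bound below needs only a small-ball estimate, of the type proved in [22]. The linear bound also needs the nearby inputs to be spread out in every direction.

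**Lemma 5** *There are constants $C_1\ge1$ and $c_1>0$ such that a uniformly random unit vector $\mathbf w$ has the following properties with probability $1-o(1)$. For every $t\in[t_0,1]$ and every unit vector $\mathbf u$ orthogonal to $\mathbf w$,*
$$\Pr\nolimits_{\mathbf x}(|\mathbf w\cdot\mathbf x|\le t)\le C_1t,\tag{9}$$
$$\Pr\nolimits_{\mathbf x}\big(0<\mathbf w\cdot\mathbf x\le t\ \text{ and }\ \mathbf u\cdot\mathbf x\le-\tfrac18\big)\ge c_1t.\tag{10}$$

**Proof.** Let $\mathbf w=\mathbf z/\|\mathbf z\|$ with $\mathbf z$ standard normal, and put $\tilde{\mathbf w}=\mathbf z/\sqrt{n+1}$. With probability $1-o(1)$ we have $\|\tilde{\mathbf w}\|=1+o(1)$ and $\max_j|\tilde w_j|\le n^{-1/2}\ln n$. After adjusting constants, it suffices to prove the inequalities for $\tilde{\mathbf w}$, and for those $t\in[t_0/4,4]$ that are powers of 2.

Fix a smooth function $\psi$ of compact support. Put $\psi_t(y)=\psi(y/t)/t$ and $\gamma_t=\mathbb E\psi_t(g)$, where $g$ is standard normal. We claim that with probability $1-o(1)$, uniformly in $t$ and $\mathbf u$,
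$$\mathbb E_{\mathbf x}\big[\psi_t(\tilde{\mathbf w}\cdot\mathbf x)(\mathbf u\cdot\mathbf x)^k\big]=\gamma_t\,\mathbb E_{\mathbf x}(\mathbf u\cdot\mathbf x)^k+o(1)\qquad(0\le k\le4).\tag{11}$$
Substitute $\psi_t(y)=\frac1{2\pi}\int\hat\psi(t\xi)e^{i\xi y}d\xi$, and split the integral at $|\xi|=r\sqrt{n+1}$.

*High frequencies.* Let $e_{T,t}$ be their contribution to $\mathbb E_{\mathbf x}[\psi_t(\tilde{\mathbf w}\cdot\mathbf x)x_T]$. The one-dimensional case of Lemma 2, with $\xi=s\sqrt{n+1}$, gives
$$\mathbb E|e_{T,t}|^2\le C2^{-n}/t+Cne^{-n^{1/6}}.\tag{12}$$
Summing over $|T|\le4$ and over the $O(n)$ values of $t$ gives $O(n^{-2})$. So with probability $1-o(1)$, the sum of all these $|e_{T,t}|^2$ is at most $1/n$.

Expand $(\mathbf u\cdot\mathbf x)^k$ in the monomials $x_T$. The squares of its coefficients sum to $\mathbb E(\mathbf u\cdot\mathbf x)^{2k}\le C$. By Cauchy–Schwarz, the high frequencies contribute $o(1)$ to (11), for all $\mathbf u$ at once.

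*Low frequencies.* For complex $\zeta$ with $|\zeta|\le1$,
$$\mathbb E_{\mathbf x}e^{\zeta\mathbf u\cdot\mathbf x+i\xi\tilde{\mathbf w}\cdot\mathbf x}=\prod_j\cosh(\zeta u_j+i\xi\tilde w_j).$$
The function $\ln\cosh$ is analytic on the disc of radius $\pi/2$. Expand it to second order about $\zeta u_j$. We have $\tanh(\zeta u_j)=\zeta u_j+O(u_j^2)$ and $\operatorname{sech}^2(\zeta u_j)=1+O(u_j^2)$, and also $\mathbf u\cdot\tilde{\mathbf w}=0$. So the logarithm of the product is
$$\sum_j\ln\cosh(\zeta u_j)-\tfrac12\xi^2\|\tilde{\mathbf w}\|^2+O\big((1+|\xi|^3)\max_j|\tilde w_j|\big).$$
Since $|\xi|\le2n^{1/10}$, the error term is $o(1)$. Cauchy's estimates for the derivatives at $\zeta=0$ now give
$$\mathbb E_{\mathbf x}\big[(\mathbf u\cdot\mathbf x)^ke^{i\xi\tilde{\mathbf w}\cdot\mathbf x}\big]=e^{-\xi^2\|\tilde{\mathbf w}\|^2/2}\big(\mathbb E_{\mathbf x}(\mathbf u\cdot\mathbf x)^k+o(1)\big).$$
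Integrating against the bounded function $\hat\psi(t\xi)/2\pi$ proves (11).

For (9), take $k=0$ and $\psi\ge\mathbf 1_{[-1,1]}$, and note that $\gamma_t\le C$.

For (10), take a nonzero $\psi$ supported in $(0,1)$ with $0\le\psi\le1$, so that $\gamma_t\ge c$. Consider the probability distribution on $\mathbf x$ proportional to $\psi_t(\tilde{\mathbf w}\cdot\mathbf x)$. By (11), the variable $y=\mathbf u\cdot\mathbf x$ then has mean $o(1)$, second moment $1+o(1)$, and fourth moment at most $3+o(1)$.

Hölder's inequality gives $\mathbb E|y|\ge3^{-1/2}-o(1)$, and so $\mathbb E\max(-y,0)\ge\frac14$. By Cauchy–Schwarz, $y\le-\frac18$ with probability at least $1/70$. Since $\psi_t\le1/t$, this implies (10). $\square$

**Theorem 3** *There is a constant $c>0$ such that almost every perceptron $F$ has the following property. Let $G$ be any boolean function, and let $\epsilon=\operatorname{dist}(F,G)$. Then:*

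1. *$\|\chi(F)-\chi(G)\|\ge c\,\epsilon^2$;*
2. *if $G$ is a perceptron and $\epsilon\ge n^72^{-n}$, then $\|\chi(F)-\chi(G)\|\ge c\,\epsilon$.*

**Proof.** For almost every $F$ there are vectors $\mathbf v$ and $\mathbf w$ satisfying the conclusions of both Theorem 2 and Lemma 5. Fix such vectors.

*Part 1.* Suppose first that $0<\epsilon\le2^{-n/2}$. By Chow's theorem $\chi(F)\ne\chi(G)$. Both vectors lie in $2^{-n}\mathbb Z^{n+1}$, so their distance is at least $2^{-n}\ge\epsilon^2$.

Otherwise put $t=\epsilon/(4C_1)$, so that $t\ge t_0$. For all $\mathbf x$ we have $|\mathbf v\cdot\mathbf x-\mathbf w\cdot\mathbf x|\le t_0$. So (9) gives $\Pr(|\mathbf v\cdot\mathbf x|\le t)\le2C_1t=\epsilon/2$. Hence
$$\mathbf v\cdot(\chi(F)-\chi(G))=2\,\mathbb E\big[\mathbf 1_{F\ne G}\,|\mathbf v\cdot\mathbf x|\big]\ge\epsilon t=\frac{\epsilon^2}{4C_1}.$$

*Part 2.* Write $G=F_{\mathbf w'}$ with $\|\mathbf w'\|=1$. Let $\vartheta\in(0,\pi]$ be the angle between $\mathbf w$ and $\mathbf w'$, and let $\epsilon'=\operatorname{dist}(F_{\mathbf w},G)$. Since $\operatorname{dist}(F,F_{\mathbf w})\le t_0$, we have $\epsilon'\ge\epsilon/2$.

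We claim that $\vartheta\le C\epsilon'$. This is clear if $\vartheta\le\epsilon$, so assume $\vartheta>\epsilon$. Write $\mathbf w'=\mathbf w\cos\vartheta+\mathbf u\sin\vartheta$, with $\mathbf u$ a unit vector orthogonal to $\mathbf w$, and apply (10) with $t=\vartheta/20$.

Every $\mathbf x$ counted in (10) has $\mathbf w\cdot\mathbf x>0$ and $\mathbf w'\cdot\mathbf x<0$. For $\vartheta\le\pi/2$ this holds because $\frac18\sin\vartheta>\vartheta/20$. For $\vartheta>\pi/2$ it holds because $\cos\vartheta<0$. So $\epsilon'\ge c_1\vartheta/20$, as claimed.

Now use (9) with $t=\epsilon'/(2C_1)$:
$$(\mathbf w-\mathbf w')\cdot(\chi(F_{\mathbf w})-\chi(G))=2\,\mathbb E\big[\mathbf 1_{F_{\mathbf w}\ne G}\,(|\mathbf w\cdot\mathbf x|+|\mathbf w'\cdot\mathbf x|)\big]\ge\frac{\epsilon'^2}{2C_1}.$$
Since $\|\mathbf w-\mathbf w'\|\le\vartheta\le C\epsilon'$, we obtain $\|\chi(F_{\mathbf w})-\chi(G)\|\ge c\epsilon$. Finally,
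$$\|\chi(F)-\chi(F_{\mathbf w})\|\le2\sqrt{n+1}\,t_0=o(\epsilon),$$
and the triangle inequality completes the proof. $\square$

The next observation shows that the gap between the two parts is real.

**Observation 2** *Neither exponent in Theorem 3 can be reduced.*

1. *Fix $k>0$, and let $t=t(n)\in[n^{-k},1]$ be a power of 2. For almost every perceptron $F$ there is a boolean function $G$ with $\operatorname{dist}(F,G)=\Theta(t)$ and $\|\chi(F)-\chi(G)\|=O(t^2)$.*
2. *Any two boolean functions at distance $\epsilon$ satisfy $\|\chi(F)-\chi(G)\|\le C\epsilon\sqrt{\ln(2/\epsilon)}$.*

**Proof.** For the first statement, Theorem 2 allows us to replace $F$ by $F_{\mathbf w}$. We use the notation of Lemma 5. Take $\psi$ odd and nonzero, vanishing near 0, with $0\le\psi\le1$ on the positive axis. Obtain $G$ from $F_{\mathbf w}$ by changing the value at each vertex $\mathbf x$ independently with probability $|\psi(\tilde{\mathbf w}\cdot\mathbf x/t)|$.

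By (11), applied to $|\psi|$, the expected distance is $\Theta(t)$. The expected value of $\chi(F_{\mathbf w})-\chi(G)$ is $2t\,\mathbb E_{\mathbf x}[\psi_t(\tilde{\mathbf w}\cdot\mathbf x)\mathbf x]$. By (12), with probability $1-o(1)$ the high frequencies contribute less than $t$ to the last expectation. At the low frequencies,
$$|\hat\psi(t\xi)|\le Ct|\xi|,\qquad\big\|\mathbb E_{\mathbf x}[\mathbf xe^{i\xi\tilde{\mathbf w}\cdot\mathbf x}]\big\|\le C|\xi|e^{-\xi^2/4},$$
so they contribute $O(t)$. The random changes cause fluctuations of mean square $O(n2^{-n})$ in both the distance and the Chow vector. Hence some outcome $G$ has the required properties.

For the second statement, let $\mathbf u$ be a unit vector. Then $\mathbf u\cdot(\chi(F)-\chi(G))\le2\,\mathbb E[\mathbf 1_{F\ne G}|\mathbf u\cdot\mathbf x|]$. Now integrate Hoeffding's bound $\Pr(|\mathbf u\cdot\mathbf x|>y)\le2e^{-y^2/2}$. $\square$

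In the 1-RFA model the learner repeatedly names an index $j$. It then observes $x_j$ and $F(\mathbf x)$ for a fresh uniformly random vertex $\mathbf x$. We use the Euclidean version of the rule of [7], shown in Figure 1.

> 1. For each $j=0,\dots,n$, make $m$ observations with index $j$. Let $\hat\chi_j$ be the average of $x_jF(\mathbf x)$ over those observations.
> 2. Output a function $G$ in the hypothesis class that minimises $\|\chi(G)-\hat\chi\|$.
>
> Figure 1: Selecting a hypothesis by its Chow parameters

**Theorem 4** *For almost every target perceptron $F$ and all $\epsilon,\delta\in(0,1)$, the rule of Figure 1 achieves $\operatorname{dist}(F,G)\le\epsilon$ with probability at least $1-\delta$, using the following numbers of observations.*

1. *$O\big(n(n+\ln(1/\delta))/\epsilon^4\big)$, if the hypothesis class consists of all boolean functions.*
2. *$O\big(n(n+\ln(1/\delta))/\epsilon^2\big)$, if it consists of all perceptrons and $\epsilon\ge n^72^{-n}$.*

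**Proof.** The errors $\hat\chi_j-\chi_j(F)$ are independent. By Hoeffding's lemma each is sub-Gaussian with variance parameter $1/m$, so
$$\mathbb E\exp\big(m(\hat\chi_j-\chi_j(F))^2/4\big)\le\sqrt2.$$
By Markov's inequality, with probability at least $1-\delta$,
$$\|\hat\chi-\chi(F)\|^2\le C(n+\ln(1/\delta))/m.$$
Since $F$ is in the hypothesis class, the output satisfies $\|\chi(G)-\chi(F)\|\le2\|\hat\chi-\chi(F)\|$. Choose $m$ to make this less than $c\epsilon^2$ or $c\epsilon$ respectively, and apply Theorem 3. The total number of observations is $(n+1)m$. $\square$

### 3.1 Conclusions and Open Problems

The uniform and Gaussian distributions on perceptrons coincide up to polynomially many function values, outside an event of vanishing probability. It follows that the polynomial bound suspected in [7] holds for almost every target. For those targets, restricting the competing function to be a perceptron improves the exponent from 2 to 1. These results do not improve the worst-case bounds. They also concern sample size only, since we have not analysed the time needed for the minimisation in Figure 1.

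We have not optimised the powers of $n$. By Observation 1, the best distance in Theorem 1 lies between $n2^{-n}/3$ and $n^52^{-n}$. It would be interesting to find its order, and to decide whether $O(n)$ disagreements suffice in Theorem 2. It would also be useful to have a good estimate of the number of perceptrons that are exceptions to Theorem 3.

The proof of Lemma 1 uses the independence of the rows, but not the independence of the coordinates of $\mathbf y$. It therefore applies when each vertex is replaced by its vector of low-degree monomials. We do not know whether a uniformly random polynomial threshold function is similarly close to one with Gaussian coefficients.
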